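# Escape Dynamics in Learning Models with Unbounded Shocks

Claude

*Autonomous unpublished manuscript*

Under constant gain learning, beliefs occasionally escape from a self-confirming equilibrium. For linear models, Williams (2019) characterizes the probability, timing, and route of escapes when shocks are bounded. This paper characterizes all three for unbounded shocks whose tails are regular and stretched exponential or lighter. The results are logarithmic asymptotics, and they assume smooth coefficients and stability conditions on the state and the mean dynamics. The upper and lower exponents coincide for all but countably many escape sets in any strictly nested family. With tails lighter than Gaussian, the classical control problem gives the exponent. With Gaussian tails it must be enlarged, and the classical upper bound fails in Williams's calibrated asset pricing model. With heavier tails, the exponent involves a different power of the gain.

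## 1. INTRODUCTION

An agent who updates a regression with a small constant gain $\varepsilon$ spends most of the time near a self-confirming equilibrium (SCE), but is now and then carried far from it. Sargent (1999) and Cho, Williams, and Sargent (2002) made these *escape dynamics* a theory of recurrent fluctuations.

The general result for linear models is Theorem 4.1 of Williams (2019). When shocks are bounded, one control problem with value $\bar S$ governs escapes. Their probability is about $e^{-\bar S/\varepsilon}$, the waiting time is about $e^{\bar S/\varepsilon}$, and they follow a cheapest path. For unbounded shocks that theorem gives only an upper bound on the probability, and its footnote 11 suggests that more may be true. The question matters because most applications use Gaussian shocks.

The difficulty is that belief updates are quadratic in the shocks. A shock of size $\varepsilon^{-1/2}$ moves beliefs by a fixed amount within a few periods, and the new beliefs change the way the shock propagates. If the tails are of order $\exp(-|w|^p)$, such a shock has log probability of order $-\varepsilon^{-p/2}$. It competes with a long run of mildly unusual shocks, whose log probability is of order $-1/\varepsilon$.

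My main result, Theorem 4.1, resolves this competition. Under the tail and stability assumptions of Sections 2 and 3, one deterministic control problem gives the escape probability, the escape time in probability and in mean, and the escape route. The shocks need not have a density, the beliefs need not be controllable, and the escape set need not be invariant under the mean dynamics. There are three regimes.

1. For tails lighter than Gaussian, the problem reduces to that of Williams. His conclusions therefore extend to this class of unbounded shocks.
2. For Gaussian tails, gradual and sudden movements have costs of the same order, and the exponent can be smaller than $\bar S$.
3. For $p<2$, escapes consist of sudden movements joined by stretches of the mean dynamics. When such an escape is possible, the log waiting time is of order $\varepsilon^{-p/2}$.

Two examples show that the first regime cannot be extended to the Gaussian case. In Williams's asset pricing model, $\bar S$ is correct for short escape intervals and strictly too large for the interval he uses. In a static regression it can be too large by any factor.

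Sections 2 and 3 give the model and its mean dynamics. Section 4 states the results. Section 5 presents the examples and discusses earlier work. Proofs are in the appendix.

## 2. THE MODEL

### 2.1. The Basic Setup

The shocks $W_n$ are i.i.d. vectors with law $F$. Put $\omega_n=(1,W_n)$. The state $y_n$ and the beliefs $\theta_n$ evolve by

$$y_{n+1}=A(\theta_n)y_n+\Sigma(\theta_n)\omega_{n+1},\qquad \theta_{n+1}=\theta_n+\varepsilon\Psi(\theta_n,y_n,\omega_{n+1}). \tag{1}$$

Each coordinate of $\Psi(\theta,\cdot,\cdot)$ is a quadratic form in $(y,\omega)$. Since $\omega$ contains a constant, this allows intercepts and any update of degree at most two in $(y,W)$.

The leading case is the regression of a coordinate $z_{n+1}$ of $y_{n+1}$ on regressors $\xi_n$. Then $\theta$ lists $\gamma$ and the distinct entries of a positive definite matrix $R$, and

$$\gamma_{n+1}=\gamma_n+\varepsilon R_n^{-1}\xi_n(z_{n+1}-\gamma_n'\xi_n),\qquad R_{n+1}=R_n+\varepsilon\phi(\xi_n\xi_n'-R_n). \tag{2}$$

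Least squares has $\phi>0$. Stochastic gradient learning has $\phi=0$ and $\theta=\gamma$.

Let $G$ be a bounded open set containing the SCE $\bar\theta$. The coefficients in (1) are continuously differentiable on a neighborhood of $\bar G$. The process starts from $\theta_0=\bar\theta$ and a fixed $y_0$. The escape time, counted in periods, is

$$\tau=\min\{n:\theta_n\notin G\}.$$

### 2.2. The Shocks

**Assumption 2.1.** *For some $p\in(0,2]$ and $a_0>0$, $E\exp(a_0|W|^p)<\infty$. As $\varepsilon\to0$, the vector $\sqrt\varepsilon\,W$ satisfies a large deviation principle with rate function $J$ and speed*

$$s=\varepsilon^{-p/2}.$$

It follows that $J(0)=0$ and $J(w)\ge a_0|w|^p$. Three examples are:

- *Light tails*, meaning $E\exp(k|W|^2)<\infty$ for every $k$. Here $p=2$ and $J=\infty$ away from zero.
- Standard normal shocks, with $p=2$ and $J(w)=|w|^2/2$.
- Independent Laplace or logistic coordinates of unit scale, with $p=1$ and $J(w)=\sum_i|w^i|$.

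### 2.3. Stability of the State

**Assumption 2.2.** *For $\theta\in\bar G$, the spectral radius of $A(\theta)$ is below one. In addition, at least one of the following holds.*

*(a) In some operator norm, $\|A(\theta)\|<1$ throughout $\bar G$.*

*(b) Beliefs follow (2) with $\phi>0$, and $\xi_n$ is a fixed subvector of $(1,y_n)$ that contains $z_n$.*

*(c) The shocks are bounded.*

The additional requirement prevents rapid changes in beliefs from destabilizing the state. Case (a) holds when $A$ is constant, as it can be taken to be in both of Williams's examples. It also holds in any model once $G$ is small enough. Case (b) is least squares with a lagged dependent variable.

Fix a small $\delta_0\in(0,1)$ such that the smoothness and stability conditions hold on

$$K=\{\theta:\operatorname{dist}(\theta,G)\le2\delta_0\}.$$

## 3. MEAN DYNAMICS OF BELIEFS

Let $\mu$ be a stationary law for the whole shock sequence, with finite second moments. Hold beliefs at $\theta$ and put $y^\theta_0=\sum_{j\ge0}A(\theta)^j\Sigma(\theta)\omega_{-j}$. The average update and the relative entropy rate under $\mu$ are

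$$\beta(\theta,\mu)=E_\mu\Psi(\theta,y_0^\theta,\omega_1),\qquad h(\mu)=\lim_n\tfrac1nD(\mu_n|F^n)=\sup_n\tfrac1nD(\mu_n|F^n).$$

Here $\mu_n$ is the law of $n$ consecutive shocks and $D$ is relative entropy.

The true law $F^{\mathbb Z}$ has $h=0$. It gives the *mean dynamics* $\dot\theta=\bar\Psi(\theta)$, where $\bar\Psi=\beta(\cdot,F^{\mathbb Z})$.

**Assumption 3.1.** *$\bar\Psi(\bar\theta)=0$, and all eigenvalues of the Jacobian of $\bar\Psi$ at $\bar\theta$ have negative real parts. Every solution of the mean dynamics that remains in $\bar G$ for all $t\ge0$ converges to $\bar\theta$.*

## 4. ESCAPE DYNAMICS

### 4.1. Drifts and Bursts

In the variables $x_n=\sqrt\varepsilon\,y_n$ and $u_n=\sqrt\varepsilon\,\omega_n$, the gain disappears from (1):

$$x_{n+1}=A(\theta_n)x_n+\Sigma(\theta_n)u_{n+1},\qquad \theta_{n+1}=\theta_n+\Psi(\theta_n,x_n,u_{n+1}). \tag{3}$$

If $p=2$, let $\mathcal M$ be the set of stationary laws with $h(\mu)<\infty$. If $p<2$, let $\mathcal M$ contain only $F^{\mathbb Z}$.

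**Definition 4.1.** There are two kinds of *move* from a belief $\theta$.

1. A *drift* $(\mu,t)$, with $\mu\in\mathcal M$ and $t\ge0$, follows $\dot\theta=\beta(\theta,\mu)$ for time $t$. It costs $t\,h(\mu)$.
2. A *burst* $w=(w_1,\dots,w_n)$ runs (3) from $(\theta,0)$ with inputs $(0,w_1),\dots,(0,w_n)$. It takes no time and costs $\sum_jJ(w_j)$, which must be finite. If another move follows, the burst continues forever with zero inputs, and the next move starts at the limiting belief.

A *plan* is a finite sequence of moves. Its *points* are the beliefs it visits, in order, and all but the last must lie in $K$. Its cost and duration are the sums over its moves.

The limit in a burst exists by Lemma A.1. For $T\in(0,\infty]$, consider plans from $\bar\theta$ of duration at most $T$, and define

$$S_T^+=\inf\{\text{cost}:\text{the plan ends outside }\bar G\},$$

$$S_T^-=\lim_{\delta\downarrow0}\ \inf\{\text{cost}:\text{the plan ends within }\delta\text{ of }G^c\}.$$

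Clearly $S_T^-\le S_T^+$. When they are equal I call $G$ *regular* for $T$ and write $S_T$ for the common value. This is a two-sided form of Williams's condition that the cost be continuous in $G$.

**Definition 4.2.** A sequence $\theta_j,\dots,\theta_N$ *$\delta$-tracks* a plan if its dates and the points of the plan can be matched in order, each having at least one partner, as follows. Whenever date $n$ is matched with a point $\varphi$ visited at time $t$, we have $|\theta_n-\varphi|\le\delta$ and $|\varepsilon(n-j)-t|\le\delta$.

### 4.2. Characterizing Escapes

**Theorem 4.1.** *Let Assumptions 2.1, 2.2, and 3.1 hold. All limits are as $\varepsilon\to0$.*

*1. For $0<T<\infty$,*

$$-S_T^+\le\liminf s^{-1}\log P(\varepsilon\tau\le T)\le\limsup s^{-1}\log P(\varepsilon\tau\le T)\le-S_T^-.$$

*2. The mean escape time satisfies*

$$0<S_\infty^-\le\liminf s^{-1}\log E\tau\le\limsup s^{-1}\log E\tau\le S_\infty^+.$$

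*Moreover $P(\tau\le e^{cs})\to0$ for $c<S_\infty^-$, and $P(\tau\ge e^{cs})\to0$ for $c>S_\infty^+$.*

*3. Let $G$ be regular for $T$, with $S_T<\infty$, and let $\delta>0$.*

- *If $T<\infty$, then conditionally on $\varepsilon\tau\le T$ the sequence $\theta_0,\dots,\theta_\tau$ $\delta$-tracks a plan from $\bar\theta$ of cost at most $S_T+\delta$.*
- *If $T=\infty$, then some final stretch $\theta_j,\dots,\theta_\tau$ $\delta$-tracks a plan from $\bar\theta$ of cost at most $S_\infty+\delta$.*

*Each statement fails with probability at most $\exp(-(\delta-o(1))s)$.*

*4. Let the sets $G_r$ satisfy the assumptions, with $\bar G_r\subset G_{r'}$ for $r<r'$. For each $T\in(0,\infty]$, all but countably many $G_r$ are regular for $T$.*

*Proof.* See Appendices A.1–A.4. ∎

For regular sets, parts 1 and 2 give exact exponents. Part 3 describes the route and the exit point without requiring a unique cheapest plan. If all nearly cheapest plans that end near $G^c$ end near one point, then $\theta_\tau$ concentrates there.

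Without the second half of Assumption 2.1, the family $\sqrt\varepsilon\,W$ is still exponentially tight. Every sequence of gains then has a subsequence along which a large deviation principle holds (Dembo and Zeitouni, 1998, Lemma 4.1.23). The theorem and its proof apply along that subsequence.

### 4.3. Recovering the Classical Cost

Williams's control problem is built from the state process with beliefs held at $\theta$:

$$H(\theta,\alpha)=\lim_n\frac1n\log E\exp\Big\langle\alpha,\sum_{j<n}\Psi(\theta,y_j,\omega_{j+1})\Big\rangle,\qquad L(\theta,v)=\sup_\alpha\,[\langle\alpha,v\rangle-H(\theta,\alpha)].$$

Its value $\bar S_T$ is the infimum of $\int L(\varphi,\dot\varphi)\,dt$ over absolutely continuous paths in $\bar G$ that go from $\bar\theta$ to $\partial G$ by time $T$.

**Proposition 4.2.** *Suppose also that the tails are light, and take $p=2$. Then*

$$H(\theta,\alpha)=\sup_{\mu\in\mathcal M}\,[\langle\alpha,\beta(\theta,\mu)\rangle-h(\mu)]. \tag{4}$$

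*Every plan traces an absolutely continuous path on which $\int L\,dt$ is at most the cost of the plan. For all $T\in(0,\infty]$, $S_T^-\le\bar S_T\le S_T^+$.*

*Proof.* See Appendix A.5. ∎

Thus for light tails and regular $G$, Theorem 4.1 holds with $s=1/\varepsilon$ and $S_T=\bar S_T$.

## 5. EXAMPLES

### 5.1. An Asset Pricing Model

Williams's first example comes from Benhabib and Dave (2014). With dividends scaled to unit variance, it is

$$y_{n+1}=\rho y_n+\sigma W_{n+1},\qquad\gamma_{n+1}=\gamma_n+\varepsilon y_n\big(m(\gamma_n)y_{n+1}-\gamma_ny_n\big).$$

Here $W_n$ is standard normal, $\sigma^2=1-\rho^2$, and $m(\gamma)=a+b\gamma$. I use his parameters $\rho=b=0.9$ and $a=0.39$.

The mean dynamics are $\dot\gamma=-0.19(\gamma-\bar\gamma)$ with $\bar\gamma\approx1.847$. All my assumptions therefore hold for $G=(\bar\gamma-r,\bar\gamma+r)$. Define

$$V(\gamma)=\int_{\bar\gamma}^\gamma\frac{2(g-\bar\gamma)}{m(g)^2}\,dg.$$

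**Proposition 5.1.**

*1. For all sufficiently small $r$, $S_\infty^-=S_\infty^+=\bar S_\infty=V(\bar\gamma+r)$.*

*2. For $0.71\le r\le2$ and all sufficiently large $T\le\infty$, $S_T^+<V(\bar\gamma+r)\le\bar S_T$.*

*Proof.* See Appendix A.6. ∎

Williams takes $r=1.5$. At that radius, for large finite $T$,

$$\liminf\varepsilon\log P(\varepsilon\tau\le T)>-\bar S_T.$$

So the upper bound in part 1 of his theorem fails in this model. This contradicts its application to Gaussian shocks, but not its formal statement. His Assumption A.2 requires the update itself to have tails of order $\exp(-t^\kappa)$ with $\kappa>1$, and a product of Gaussian variables does not. I prove only that the gap is positive, and it may be numerically small.

### 5.2. A Static Regression

The gap can also be large. Let an agent regress one standard normal variable on another, independent one, so that $\Psi=W^1(W^2-\theta W^1)$. Take $G=(-r,r)$.

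Conditioning on $W^1$ gives $Ee^{2\theta\Psi}=1$. Hence $L(\theta,v)\ge2\theta v$ and $\bar S_T\ge r^2$. On the other hand, the single shock $w=(\sqrt{r'},\sqrt{r'})$ moves beliefs from $0$ to $r'$ at cost $r'$. Thus $S_T^+\le r$, and $\bar S_T/S_T^+\ge r$.

With Laplace shocks the same burst gives $S_\infty^+\le2\sqrt r$. By Theorem 4.1, $\log E\tau$ is then of exact order $\varepsilon^{-1/2}$.

### 5.3. Relation to the Literature

Williams's theorem rests on Dupuis and Kushner (1989) and on the exit theory of Freidlin and Wentzell (1998). Other general results do not cover quadratic updates with unbounded states. Kifer (2009) treats exits under feedback when the fast variable lies in a compact space. Hult, Lindhe, Nyquist, and Wu (2025) allow state-dependent Markov noise with decreasing gains, but need every exponential moment of the update to be bounded uniformly in the state. Azizian, Iutzeler, Malick, and Mertikopoulos (2025) obtain hitting times for gradient descent with sub-Gaussian updates and no fast state.

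For slow variables driven by the square of a Gaussian process in continuous time, Bouchet, Grafke, Tangarife, and Vanden-Eijnden (2016) derive an action of the classical form. Bouchet, Tribe, and Zaboronski (2021) conjecture a generalization. Without feedback, Bercu, Gamboa, and Rouault (1997) and Zamparo and Semeraro (2022) show that boundary terms affect the large deviations of Gaussian quadratic forms. The final burst in Proposition 5.1 is a nonlinear relative of that effect.

Jumps in large deviations are familiar for independent increments. See Lynch and Sethuraman (1987) for exponential tails and Bazhba, Blanchet, Rhee, and Zwart (2020) for Weibull tails. Imkeller, Pavlyukevich, and Wetzel (2009) find a change of regime at exponential tails in the exit times of scalar Lévy-driven equations. Wang and Rhee (2026) treat exits under power tails. The word "burst" comes from adaptive control (Anderson, 1985).

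Several tools in the proofs are borrowed:

- Pricing stationary laws by relative entropy follows Donsker and Varadhan (1983). The entropy facts I use are in Dupuis and Ellis (1997).
- Conditioning on a convex constraint is a device of Csiszár (1984).
- The truncation for $p<2$ goes back to Nagaev (1969).
- The passage from finite horizons to escape times follows Freidlin and Wentzell.

What is added here is the decomposition of shock sequences in Proposition A.6, which handles all three regimes under feedback. Lemma A.7 then replaces the usual controllability assumption by local contraction.

## 6. CONCLUSION

Under the stated tail and stability conditions, the probability, timing, and route of escapes are determined by a cheapest combination of drifts and bursts. The classical problem is correct for tails lighter than Gaussian, and it can fail at the Gaussian boundary.

I have not treated prefactors, lognormal or power tails, or unbounded shocks with only pointwise stability of $A(\theta)$. For the exceptional sets that are not regular, the theorem gives bounds that need not match.

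## APPENDIX A

Constants $C$ and $\lambda<1$ depend only on the model and may increase from line to line. For functions on $K$, $\|\cdot\|_\infty$ is the supremum norm, and $\|\cdot\|_L$ adds the Lipschitz constant to it. The *energy* of an input sequence is $\|u\|^2=\sum_n|u_n|^2$.

A path or plan *stays within $\delta$ of $G$* if all its points except possibly the last do. A plan can be stopped at any of its points at no extra cost. So in $S_T^\pm$ we may restrict to plans that stay within any given positive distance of $G$.

### A.1. Deterministic Estimates

Fix a small $\delta_1>0$. Call a path of (3) *admissible* if all its beliefs except possibly the last lie in $K$, and the first coordinate of every input lies in $[0,\delta_1]$. In case (c) of Assumption 2.2, also require $|x_0|\le\delta_1$ and $|u_n|\le\delta_1$. In that case bursts have zero inputs, so these extra restrictions hold in every use below when $\varepsilon$ is small.

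**Lemma A.1.** *Along admissible paths, $\|A(\theta_{n-1})\cdots A(\theta_j)\|\le C\lambda^{n-j}$. Consequently*

$$\sum_n|x_n|^2+\sum_n|\theta_{n+1}-\theta_n|\le C(|x_0|^2+\|u\|^2). \tag{A.1}$$

*Proof.* The product bound is immediate in case (a). Otherwise, take $\lambda_0<1$ above all the spectral radii on $K$, and put $|x|_\theta=\sum_{i\ge0}\lambda_0^{-i}|A(\theta)^ix|$. Then

$$|A(\theta)x|_\theta\le\lambda_0|x|_\theta,\qquad |x|_{\theta'}\le e^{C|\theta-\theta'|}|x|_\theta.$$

So the product has norm at most $C\lambda_0^{n-j}\exp\big(C\sum_{j\le i<n-1}|\theta_{i+1}-\theta_i|\big)$. It suffices to bound this sum by $C(1+\delta_1^2(n-j))$ and take $\delta_1$ small.

In case (b), let $\xi_i$ denote the scaled regressors. Summing the trace of the equation for $R$, which is bounded on $K$, gives $\sum_{j\le i<n-1}|\xi_i|^2\le C(1+\delta_1^2(n-j))$. Since $z_{i+1}$ is a coordinate of $\xi_{i+1}$,

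$$|\theta_{i+1}-\theta_i|\le C(|\xi_i|^2+|\xi_{i+1}|^2+\delta_1^2).$$

Use this for $i<n-2$, and bound the last increment by the diameter of $K$.

In case (c), induction with the two norm inequalities gives $|x_i|_{\theta_i}\le C\delta_1$ and $|\theta_{i+1}-\theta_i|\le C\delta_1^2$.

Finally, Young's convolution inequality gives (A.1). ∎

For a finite input $v$ followed by zeros, let $b^v(\theta)=\sum_{n\ge0}\Psi(\theta,x_n^\theta,v_{n+1})$. Here $x^\theta$ starts at zero and evolves with beliefs held at $\theta$. Expanding $x^\theta$ gives

$$b^v(\theta)=\sum_{i,j}q_{i-j}(\theta)[v_i,v_j],\qquad\beta(\theta,\mu)=\sum_{l\in\mathbb Z}E_\mu\,q_l(\theta)[\omega_l,\omega_0], \tag{A.2}$$

for bilinear maps with $\|q_l\|_L\le C\lambda^{|l|}$. In particular, $\|b^v\|_L\le C\|v\|^2$ and $\|\beta(\cdot,\mu)\|_L\le CE_\mu|\omega_0|^2$.

**Lemma A.2.** *(i) If two admissible paths both have $|x_0|^2+\|u\|^2\le M$, then*

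$$\sup_n|\theta_n-\theta_n'|\le e^{CM}\Big(|\theta_0-\theta_0'|+C\sqrt M\,\big(|x_0-x_0'|+\|u-u'\|\big)\Big).$$

*(ii) An admissible path from $(\theta,0)$ with input $v$ followed by zeros has limiting belief $\theta+b^v(\theta)+O(\|v\|^4)$.*

*Proof.* Put $d_n=\max_{j\le n}|\theta_j-\theta_j'|$ and $k_n=|x_n|+|x_n'|+|u_{n+1}|+|u_{n+1}'|$. By (A.1), $\|k\|^2\le CM$. Subtracting the state equations and using Lemma A.1 gives $|x_n-x_n'|\le C(d_nf_n+g_n)$, where

$$f_n=\sum_{j<n}\lambda^{n-1-j}k_j,\qquad g_n=\lambda^n|x_0-x_0'|+\sum_{j\le n}\lambda^{n-j}|u_j-u_j'|.$$

The belief equations then give

$$d_{n+1}\le(1+Ck_n^2+Ck_nf_n)\,d_n+Ck_n\big(g_n+|u_{n+1}-u_{n+1}'|\big).$$

We have $\|f\|^2\le CM$ and $\|g\|\le C(|x_0-x_0'|+\|u-u'\|)$. The Gronwall and Cauchy–Schwarz inequalities give (i).

For (ii), beliefs stay within $C\|v\|^2$ of $\theta$. The same subtraction gives $\|x-x^\theta\|\le C\|v\|^3$. So the sums of the actual and frozen updates differ by at most $C\|v\|^4$. ∎

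**Lemma A.3.** *Consider a path of (1) over $N$ periods whose scaled inputs have energy at most $M$. Cut the inputs at $0=n_0<\dots<n_I=N$ into pieces $v_1,\dots,v_I$. For $i<I$, suppose $|x_{n_i}|\le\kappa$ whenever all beliefs before date $n_i$ lie in $K$. Associate with piece $i$ either*

- *a burst $w$ of the same length, with $\|v_i-(0,w)\|\le r_i$; or*
- *a drift $(\mu,t)$ with $\|v_i\|^2+tE_\mu|\omega_0|^2\le\eta$ and*
$$|t-\varepsilon(n_i-n_{i-1})|+\|b^{v_i}-t\beta(\cdot,\mu)\|_\infty\le r_i.$$

*There is a constant $C_M$ for which the following holds. Suppose*

$$\Delta:=C_M\Big(\eta+I\eta^2+I\kappa+\sum_ir_i\Big)<\delta_0,$$

*and that either the path or the sequence of moves started at $\theta_0$ stays within $\delta_0$ of $G$. Then the moves form a plan, and the path $\Delta$-tracks it. Every point of the plan but the last is within $\Delta$ of some $\theta_n$ with $n<N$.*

*Proof.* Taking $C_M$ large, we may assume that $\eta$, $I\kappa$, and $\sum r_i$ are at most $\min(1,\delta_1)$. Let $\varphi_i$ be the end of move $i$, and let $d_i=|\theta_{n_i}-\varphi_i|$.

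For $i<I$, continue the actual path with zero inputs after date $n_i$. By (A.1), this moves beliefs by at most $C\kappa^2$. Compare this path, from date $n_{i-1}$ on, with the auxiliary path that starts at $(\varphi_{i-1},0)$ and has the same inputs. By Lemma A.2(i), their beliefs differ by at most $e^{C(\|v_i\|^2+\kappa^2)}(d_{i-1}+C_M\kappa)$.

If move $i$ is a burst, it is within $C_Mr_i$ of the auxiliary path at every step, again by Lemma A.2(i).

If move $i$ is a drift, it ends at $\varphi_{i-1}+t\beta(\varphi_{i-1},\mu)+O(\eta^2)$. By Lemma A.2(ii), this is within $r_i+C\eta^2$ of the limit of the auxiliary path.

In both cases,

$$d_i\le e^{C(\|v_i\|^2+\kappa^2)}d_{i-1}+C_M(\kappa+r_i+\eta^2).$$

The product of the exponential factors is at most $e^{C(M+1)}$. This bounds $d_i$ for all $i<I$.

Match a burst with its piece step by step, and match its infinite tail with date $n_i$. Match a drift with its piece in any order-preserving way, since each moves by at most $C(\eta+\kappa^2)$. These matchings also work for the last piece, where no continuation is needed.

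For a burst, the first coordinates of the inputs give $\varepsilon(n_i-n_{i-1})\le r_i^2$. For a drift, both durations are at most $\eta$. So matched times differ by at most $\eta+\sum r_i$.

Each comparison is valid up to and including the first point at which one of the compared paths leaves the interior of $K$. Up to that point, all of them are within $\Delta<\delta_0$ of the one assumed to stay within $\delta_0$ of $G$. Hence none leaves before the last point. ∎

### A.2. Probability Estimates

I repeatedly use the entropy inequality $E_\nu f\le D(\nu|P)+\log E_Pe^f$. For $p=2$ it gives $E_\mu|\omega_0|^2\le C(1+h(\mu))$. It also gives, for every $\zeta>0$ and $\mu\in\mathcal M$,

$$\|\beta(\cdot,\mu)-\bar\Psi\|_L\le\zeta+C_\zeta h(\mu). \tag{A.3}$$

This is trivial for $p<2$. For $p=2$ and $l\ne0$, split $2|l|$ consecutive dates into $|l|$ disjoint pairs at lag $l$. Relative entropy with respect to a product law is superadditive, so the law of $(W_0,W_l)$ has relative entropy at most $2h(\mu)$. The law of $W_0$ obeys the same bound. For an entry $f$ of $\omega_l\omega_0'$ and small $t>0$, it follows that $|E_\mu f-Ef|\le2h(\mu)/t+Ct$, uniformly in $l$. Summing in (A.2) gives (A.3).

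**Lemma A.4.** *(i) For all finite $T$ and $c$ there is $M$ such that, for small $\varepsilon$,*

$$P\Big(\varepsilon\sum_{n\le T/\varepsilon}|\omega_n|^2>M\Big)\le e^{-(c+1)s}.$$

*(ii) Let $p<2$ and $v=\sqrt\varepsilon(\omega_1,\dots,\omega_n)$. There is $a_1>0$ such that, for all fixed $\eta$ and $T$,*

$$P\big(\|v\|^2\le\eta,\ \langle\alpha,b^v(\theta)-\varepsilon n\bar\Psi(\theta)\rangle\ge z\big)\le\exp\big(-a_1\eta^{p/2-1}zs+o(s)\big),$$

*uniformly in $n\le T/\varepsilon$, $\theta\in K$, $|\alpha|=1$, and $z\ge0$.*

*Proof.* (i) The probability that some $|\omega_n|^2$ exceeds $M/\varepsilon$ is at most $C(T/\varepsilon)\exp(-a_0M^{p/2}s)$.

Put $t=(a_0/2)(M/\varepsilon)^{p/2-1}$. When $|\omega|^2\le M/\varepsilon$, we have $t|\omega|^2\le(a_0/2)|\omega|^p$. Therefore $E[e^{t|\omega|^2};|\omega|^2\le M/\varepsilon]\le1+Ct$. Chebyshev's inequality bounds the remaining probability by

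$$\exp\big(-(a_0/2)M^{p/2-1}(M-CT)s\big).$$

Take $M$ large.

(ii) Put $t=a_1(\eta/\varepsilon)^{p/2-1}$, which tends to zero. In (A.2), split the terms at each lag $l\ne0$ into two classes, each made of disjoint pairs of dates. Lag zero forms one class. Give each class a weight proportional to $\lambda^{|l|}$, with total weight one.

A term of $\langle\alpha,b^v(\theta)\rangle/\varepsilon$, centered and divided by its weight, is a variable $g$ with

$$Eg=0,\qquad |g|\le C(|\omega_i|^2+|\omega_j|^2).$$

Let $B$ be the event that both squared norms are at most $\eta/\varepsilon$. For $a_1$ small, independently of $\eta$, we have $t|g|\le C+(a_0/4)(|W_i|^p+|W_j|^p)$ on $B$. Hence

$$E[e^{tg};B]\le1+t^2E[g^2e^{t|g|};B]+tE[|g|;B^c]=1+o(t).$$

Apply Hölder's inequality across classes and independence within each class. On $\{\|v\|^2\le\eta\}$, this bounds the exponential moment at $t$ of the centered sum by $e^{n\,o(t)}=e^{o(s)}$.

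Finally, $Eb^v=\varepsilon n\bar\Psi+O(\varepsilon)$ and $t/\varepsilon=a_1\eta^{p/2-1}s$. Chebyshev's inequality finishes the proof. ∎

**Lemma A.5.** *Let $p=2$. Let $\nu$ be a law of $n$ shocks with finite relative entropy, and put $U=E_\nu\sum_{j\le n}|\omega_j|^2$. For each $m\ge1$ there is $\mu\in\mathcal M$ with*

$$(n+m)h(\mu)\le D(\nu|F^n),\qquad(n+m)E_\mu|\omega_0|^2\le U+Cm,$$

$$\big\|(n+m)\beta(\cdot,\mu)-E_\nu b^{(\omega_1,\dots,\omega_n)}\big\|_\infty\le C\big(m+\sqrt{mU}+\lambda^mU\big).$$

*Proof.* Concatenate independent blocks with law $\nu\otimes F^m$, and place the origin uniformly within a block. The first bound follows from additivity and convexity of relative entropy. The second is immediate.

By (A.2), $(n+m)\beta$ is the sum of $E\,q_{i-j}[\omega_i,\omega_j]$ over $i$ in one block and all $j$. The terms within one copy of $\nu$ give $E_\nu b$. By Cauchy–Schwarz, the terms involving an inserted shock contribute at most $C\sqrt{m(U+m)}$. The others have lag greater than $m$ and contribute at most $C\lambda^mU$. ∎

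### A.3. Large Deviations on Finite Horizons

Call a state *calm* if $|x|\le\varepsilon^{1/4}$.

**Proposition A.6.** *Fix $\delta>0$ and finite $T$ and $c$. The following hold for small $\varepsilon$, uniformly over calm initial states with $\theta_0\in G$.*

*(i) Fix a sequence of moves of cost $c$. Whenever it stays within $\delta_0$ of $G$ when started at $\theta_0$, some initial segment of beliefs $\delta$-tracks it with probability at least $e^{-(c+\delta)s}$.*

*(ii) Outside an event of probability at most $e^{-(c-\delta)s}$, every segment $\theta_0,\dots,\theta_N$ with $N\le\min(\tau,T/\varepsilon)$ $\delta$-tracks a plan from $\theta_0$ that costs at most $c$ and stays within $\delta$ of $G$.*

*Proof of (i).* First consider one drift $(\mu,t)$. Let $n=\lfloor t/\varepsilon\rfloor$ and $v=\sqrt\varepsilon(\omega_1,\dots,\omega_n)$. For $r>0$, let $B$ be the event

$$\big|\|v\|^2-tE_\mu|\omega_0|^2\big|+\|b^v-t\beta(\cdot,\mu)\|_\infty\le r.$$

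Let $Q$ make successive blocks of $m$ shocks independent with law $\mu_m$. Under $Q$, the empirical second moments at lag $l$ converge, and their limits are within $2(|l|/m)E_\mu|\omega_0|^2$ of those of $\mu$. By (A.2), $Q(B)\to1$ if $m$ is large and fixed.

On $n$ shocks, $D(Q|P)\le(n+m)h(\mu)$. Also $D(Q|P)\ge-Q(B)\log P(B)-\log2$. Therefore

$$P(B)\ge\exp\big(-(t\,h(\mu)+o(1))s\big).$$

When $p<2$ we have $Q=P$ and $h(\mu)=0$, so this bound still holds.

For a burst $w$, Assumption 2.1 and independence give

$$P(\|v-(0,w)\|\le r)\ge\exp\Big(-\Big(\sum_jJ(w_j)+o(1)\Big)s\Big).$$

Now subdivide the drifts so that each has $tE_\mu|\omega_0|^2\le\eta/3$. The number of moves is then $I=O(1/\eta)$. Impose the events above on successive pieces. At the end of each piece, other than a final burst, add $\ell$ shocks whose norms are at most a median of $|W|$. Add $\ell$ zeros to each non-final burst, which does not change that move.

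For fixed $\ell$, the added shocks cost a constant factor in probability and change the energies and the functions $b^v$ by $o(1)$. If $Ir\le1$, the total energy is at most a constant $M$ that depends only on the original moves. By Lemma A.1, the state at each cut is at most $C_M\lambda^\ell+o(1)$, provided beliefs have remained in $K$.

Choose $\eta$ small, then $\kappa$ and $r$ small, and then $\ell$ large. Lemma A.3 gives $\delta$-tracking. Independence of the pieces gives the probability bound.

*Proof of (ii).* By Lemma A.4(i), we may assume that the inputs up to date $T/\varepsilon$ have energy at most $M$. The parameters $\eta,\kappa,r$ will be chosen at the end.

*Step 1: cutting the inputs.* Call a date $n\le N$ *quiet* if $|x_n|\le\kappa$ or $n=N$. Date zero is quiet. By (A.1), fewer than $\ell$ dates are not quiet, where $\ell$ depends only on $M$ and $\kappa$.

From the current cut, advance to the last quiet date that can be reached using energy at most $\eta$. Call this piece *mild*. If that date is not $N$, advance to the next quiet date and call this second piece *short*. Repeat, discarding empty pieces.

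A short piece has length at most $\ell$. Together with the preceding mild piece it has energy above $\eta$. Hence the number of pieces satisfies $I\le2M/\eta+2$.

*Step 2: short pieces.* For each length up to $\ell$, cover the possible scaled shocks by finitely many products of closed cubes, each product having diameter at most $r/2$. In each of these cells choose $w$ minimizing $\sum_jJ(w_j)$.

A piece in the cell is within $r$ of $(0,w)$ for small $\varepsilon$. By Assumption 2.1, the cell has probability at most

$$\exp\Big(-\min\Big\{\sum_jJ(w_j),\,c+1\Big\}s+o(s)\Big).$$

*Step 3: mild pieces.* The functions $b^v$ with $\|v\|^2\le\eta$ are bounded in $\|\cdot\|_L$, whatever the length of $v$. By the Arzelà–Ascoli theorem, they are covered by finitely many closed $\|\cdot\|_\infty$-balls of radius $r$. These are the cells for mild pieces. For a cell $\mathcal C$ and a length $n$, let

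$$B=\{\|v\|^2\le\eta,\ b^v\in\mathcal C\},$$

and suppose $P(B)>0$.

If $p=2$, let $\nu=P(\cdot\,|B)$. Then $D(\nu|F^n)=-\log P(B)$, and $E_\nu b^v\in\mathcal C$ by convexity. Apply Lemma A.5 with $m=\lceil\varepsilon^{-1/2}\rceil$, and put $t=\varepsilon(n+m)$. This gives a drift with

$$P(B)\le e^{-t\,h(\mu)s},\qquad tE_\mu|\omega_0|^2\le2\eta,\qquad\|b^v-t\beta(\cdot,\mu)\|_\infty\le2r+o(1)\ \text{ on }B.$$

In this case set $z=0$.

If $p<2$, use the drift $(F^{\mathbb Z},\varepsilon n)$. Since $\varepsilon n\le\eta$, it has $tE|\omega_0|^2\le C\eta$. Let $z$ be the distance from $\varepsilon n\bar\Psi$ to $\mathcal C$, so that $\|b^v-\varepsilon n\bar\Psi\|_\infty\le z+2r$ on $B$.

If $z>0$, take $\theta$ where the center of $\mathcal C$ is farthest from $\varepsilon n\bar\Psi$, and let $\alpha$ be the direction of the difference there. Then $B$ lies in the event of Lemma A.4(ii). So for every $z\ge0$,

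$$P(B)\le\exp\big(-a_1\eta^{p/2-1}zs+o(s)\big).$$

*Step 4: counting.* A *pattern* specifies $N$, the cuts, and the type and cell of each piece. The number of patterns is polynomial in $1/\varepsilon$, hence $e^{o(s)}$.

Each pattern determines a sequence of moves and an event, namely the intersection of its cell events. These cell events involve disjoint deterministic sets of dates, so they are independent.

Discard the patterns whose events have probability at most $e^{-(c-\delta/2)s}$. Their union, together with the exceptional event for the energy, has probability at most $e^{-(c-\delta)s}$. For any remaining pattern, multiplying the bounds in Steps 2 and 3 gives

$$\text{cost}+a_1\eta^{p/2-1}\sum_iz_i\le c$$

for small $\varepsilon$, with the sum absent if $p=2$.

Apply Lemma A.3 with $C\eta$ in place of $\eta$ and with $r_i=3r+z_i$. The tracking error is at most

$$C_{M,c}\big(\eta+I(\kappa+r)+\eta^{1-p/2}\mathbf 1_{p<2}\big).$$

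This is below $\min(\delta,\delta_0)$ if we first take $\eta$ small, and then $\kappa$ and $r$ small. ∎

### A.4. Proof of Theorem 4.1

Let $B_\varrho$ be the closed ball of radius $\varrho$ about $\bar\theta$. By Assumption 3.1, we can choose the inner product on beliefs and constants $\zeta_0,\varrho_0>0$ so that $B_{2\varrho_0}\subset G$ and

$$\langle\theta-\theta',\bar\Psi(\theta)-\bar\Psi(\theta')\rangle\le-2\zeta_0|\theta-\theta'|^2\quad\text{on }B_{2\varrho_0}. \tag{A.4}$$

Since $J(w)\ge a_0|w|^p$ and $p\le2$, bursts of total cost $c$ have total energy at most $(c/a_0)^{2/p}$.

**Lemma A.7.** *Consider plans of cost at most $c$.*

*(i) For each $\varrho>0$ there is $\delta_\varrho\in(0,\delta_0/2)$ with the following property. A plan that stays within $\delta_\varrho$ of $G$ has points outside $B_\varrho$ during at most $C_{\varrho,c}$ of the time intervals $[i,i+1]$.*

*(ii) Suppose a plan stays within $\delta_{\varrho_0}$ of $G$. Moving its starting point by $d$ moves every point by at most $C_cd$, provided $C_cd<\min(\varrho_0,\delta_0)$. The constant does not depend on the duration.*

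*(iii) Suppose a plan of duration at most $T$ stays within $\delta_0$ of $G$. For small $d$, multiplying all drift times by $1-d$ moves every point by at most $C_{c,T}\,d$.*

*(iv) $S_\infty^->0$.*

*Proof.* (i) A solution of the mean dynamics from $\bar G$ either leaves $\bar G$ or enters a small open ball about $\bar\theta$. Such a ball is invariant by (A.4). Both alternatives are open in the starting point.

By compactness, there are an integer $T_1$ and $\delta_\varrho>0$ with the following property. Every solution starting within $\delta_\varrho$ of $G$ either gets farther than $2\delta_\varrho$ from $G$ by time $T_1$, or lies in $B_{\varrho/2}$ from time $T_1$ on.

Consider a window $[i-T_1,i+1]$ that ends before the plan does, and on which the plan spends at most $c_0$. Use (A.3) with $\zeta$ small, (A.1) for the bursts, and Gronwall's inequality. For $c_0$ small, the plan is within $\min(\delta_\varrho,\varrho/2)$ of the mean dynamics on this window. This rules out the first alternative, so the plan lies in $B_\varrho$ during $[i,i+1]$.

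At most $(T_1+2)c/c_0$ windows carry cost above $c_0$. At most $T_1+2$ intervals lack a full window. This proves (i).

(ii) We bound the growth of the logarithm of the distance between the two plans, as long as that distance is below $\min(\varrho_0,\delta_0)$.

By (A.3) and (A.4), during a drift it grows at rate at most $Ch(\mu)$ when the original plan is in $B_{\varrho_0}$. Otherwise it grows at rate at most $C(1+h(\mu))$, and by (i) this happens for a bounded total time. By Lemma A.2(i), a burst adds at most $C$ times its energy. The total growth is therefore bounded in terms of $c$ alone.

(iii) This change is equivalent to multiplying each drift field by $1-d$. The integral of $\|\beta(\cdot,\mu)\|_L$ along the plan is at most $C(T+c)$. Apply Gronwall's inequality, with Lemma A.2(i) for the bursts.

(iv) Take $\zeta=\zeta_0\varrho_0$ in (A.3). By (A.4) and (A.1), a plan from $\bar\theta$ satisfies

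$$|\theta-\bar\theta|\le\varrho_0/2+C(c+c^{2/p})$$

up to and including its exit from $B_{2\varrho_0}$. For small $c$ it therefore never leaves $B_{\varrho_0}$. ∎

**Part 1.** Take a plan of duration at most $T$ that ends outside $\bar G$ and stays within $\delta_0/2$ of $G$. By Lemma A.7(iii), we can make its duration strictly less than $T$ without raising its cost, so that it still ends outside $\bar G$. Tracking it closely forces $\varepsilon\tau\le T$. Proposition A.6(i) gives the lower bound.

Now let $c<S_T^-$. Suppose $\varepsilon\tau\le T$ and the exceptional event of Proposition A.6(ii) does not occur. Then some plan of cost at most $c$ and duration at most $T+\delta$ ends within $\delta$ of $G^c$. Lemma A.7(iii) shortens it to duration at most $T$, with its end within $O(\delta)$ of $G^c$. For small $\delta$ this contradicts $c<S_T^-$, which proves the upper bound.

**Two excursion estimates.** Call a state *home* if it is calm and $\theta\in B_\varrho$, where $\varrho\le\varrho_0$.

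*(R) For any $\varrho$ and $c$ there is $T$ such that the following holds for small $\varepsilon$. From any calm state in $G$, the probability of neither escaping nor being home at some date in $[1,T/\varepsilon]$ is at most $e^{-cs}$.*

To prove this, apply Proposition A.6(ii) with cost $c+2$ and accuracy below $\min(\varrho/2,\delta_{\varrho/2},1/4)$. If there is no escape and $T$ is large, Lemma A.7(i) gives a unit interval on which the tracked plan lies in $B_{\varrho/2}$. So $\theta_n\in B_\varrho$ for at least $1/(3\varepsilon)$ positive dates.

By Lemma A.4(i) and (A.1), outside an event of probability $e^{-(c+1)s}$ only $O(\varepsilon^{-1/2})$ dates are not calm. So some date is home, proving (R).

*(X) For any $c$ and $\delta$ there is $\varrho$ such that the following holds for every $T$ and small $\varepsilon$. From any home state, the probability of escaping by date $T/\varepsilon$ without $\delta$-tracking a plan from $\bar\theta$ of cost at most $c$ is at most $e^{-(c-\delta)s}$.*

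Proposition A.6(ii), with accuracy $\min(\delta/2,\delta_{\varrho_0})$, supplies a plan from $\theta_0$. By Lemma A.7(ii), starting it at $\bar\theta$ instead moves its points by at most $C_c\varrho$. Choose $\varrho$ to make this less than $\min(\delta/2,\varrho_0,\delta_0)$. This choice does not depend on $T$, so (X) can be combined with (R).

**Part 2, lower bounds.** Positivity is Lemma A.7(iv). Let $c<S_\infty^-$. Take $\delta$ so small that no plan from $\bar\theta$ of cost at most $c$ ends within $\delta$ of $G^c$. Choose $\varrho$ from (X), and then $T$ from (R).

The initial state is home. After the last home date before $\tau$, the process either escapes within $T/\varepsilon$ periods or realizes the event in (R). Summing over the possible values of that date and using the Markov property,

$$P(\tau\le n)\le2n\,e^{-(c-\delta)s}.$$

So $P(\tau\le e^{(c-2\delta)s})\to0$. This gives both lower bounds.

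**Part 2, upper bounds.** Let $c>S_\infty^+$. Choose a plan of cost below $c$ that ends outside $\bar G$ and stays within $\delta_{\varrho_0}$ of $G$. For small $\varrho$, Lemma A.7(ii) shows that the same moves, from any point of $B_\varrho$, stay within $\delta_0$ of $G$ and end a fixed distance outside $\bar G$.

Combine (R) with Proposition A.6(i). There is $T'$ such that, from any calm state in $G$, escape occurs within $N=\lceil T'/\varepsilon\rceil$ periods with probability at least $e^{-cs}$.

Start a trial of length $N$ at date zero. Start each later trial at the first calm date after the previous trial has ended. By the strong Markov property, the expected number of trials begun before $\tau$ is at most $e^{cs}$.

Every date before $\tau$ either belongs to a trial or is not calm. By (A.1) and Wald's identity,

$$E(\tau\wedge n)\le Ne^{cs}+\varepsilon^{-1/2}E\sum_{j<\tau\wedge n}|x_j|^2\le Ne^{cs}+C\varepsilon^{1/2}\big(|y_0|^2+E(\tau\wedge n)\big).$$

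Absorb the last term and let $n\to\infty$. This gives $E\tau\le3Ne^{cs}$ for small $\varepsilon$. Since $\log N=o(s)$, the bound on the mean follows. Markov's inequality gives the bound in probability.

**Part 3.** For $T<\infty$, apply Proposition A.6(ii) with $c=S_T+\delta$ and arbitrarily small accuracy. Then divide by the lower bound in part 1.

For $T=\infty$, apply (X) and (R) with $c=S_\infty+\delta$ and accuracy $\delta'<\delta$. Sum over the last home date before $\tau$. The probability that the stretch from that date fails to track a plan of cost at most $c$ is at most

$$\sum_{j\ge0}P(\tau>j)\cdot2e^{-(c-\delta')s}=2e^{-(c-\delta')s}E\tau.$$

Use part 2 and let $\delta'\downarrow0$.

**Part 4.** For $r<r'$, the sets $\bar G_r$ and $G_{r'}^c$ are a positive distance apart. Hence $S_T^+(G_r)\le S_T^-(G_{r'})$. The open intervals $(S_T^-(G_r),S_T^+(G_r))$ are therefore disjoint, and only countably many can be nonempty. ∎

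### A.5. Proof of Proposition 4.2

Let $Z_n$ be the exponent in the definition of $H$, and let $H_0$ be the right side of (4). The Gibbs variational formula states that

$$\log Ee^{Z_n}=\sup_\nu\,[E_\nu Z_n-D(\nu|F^n)],$$

where $\nu$ ranges over laws of finite relative entropy.

The sum $Z_n$ differs from $\langle\alpha,b^{(\omega_1,\dots,\omega_n)}(\theta)\rangle$ only through the initial state and the terms after date $n$. For fixed $\alpha$ and $y_0$, the difference is at most a constant times

$$Y_n=1+\sum_{j\le n}(\lambda^j+\lambda^{n-j})|\omega_j|^2.$$

Taking $\nu=\mu_n$ and using (A.2) gives

$$\liminf_n\tfrac1n\log Ee^{Z_n}\ge H_0. \tag{A.5}$$

This inequality holds whenever $p=2$, even if the tails are not light.

With light tails, the entropy inequality gives, for every $k>0$,

$$E_\nu Y_n\le\frac{D(\nu|F^n)+C_k}{k},\qquad E_\nu\sum_{j\le n}|\omega_j|^2\le\frac{D(\nu|F^n)+nC_k}{k}.$$

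The second bound, with $k$ large, shows that $H_0$ is finite. It also shows that the Gibbs supremum can be restricted to laws whose relative entropy and total second moment are $O(n)$. For those laws, the first bound gives $E_\nu Y_n=o(n)$ uniformly. Lemma A.5 with $m=\lceil\sqrt n\rceil$ then yields

$$E_\nu Z_n-D(\nu|F^n)\le(n+m)H_0+o(n).$$

This proves (4).

By (4), $L(\theta,\beta(\theta,\mu))\le h(\mu)$. With light tails, bursts have zero inputs and do not move beliefs. This proves the statement about plans, and hence $\bar S_T\le S_T^+$.

For the other inequality, consider

$$\mathcal K(\theta)=\{(\beta(\theta,\mu),c):\mu\in\mathcal M,\ c\ge h(\mu)\}.$$

This set is convex, because $\beta$ is affine and $h$ is convex in $\mu$. By (4) and convex duality, its closure is the epigraph of $L(\theta,\cdot)$. By (A.3), a point $(v,c)$ of the epigraph of $L(\theta',\cdot)$ is within $C|\theta-\theta'|(1+c)$ of $\mathcal K(\theta)$.

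Let $\varphi$ be a path in the definition of $\bar S_T$ with $\int L\,dt<\infty$. Partition its time interval into intervals $I_j=[t_j,t_{j+1}]$, and put $g_j=\int_{I_j}(1+L)\,dt$. Make the partition so fine that each $g_j$, and the oscillation of $\varphi$ on each $I_j$, is at most $\eta$.

Distance to $\mathcal K(\varphi(t_j))$ is a convex function. Applying Jensen's inequality to $(\dot\varphi,L)$ on $I_j$ gives $\mu^j\in\mathcal M$ with

$$|I_j|\,h(\mu^j)\le\int_{I_j}L\,dt+C\eta g_j,\qquad\big||I_j|\,\beta(\varphi(t_j),\mu^j)-\varphi(t_{j+1})+\varphi(t_j)\big|\le C\eta g_j.$$

Form the plan with drifts $(\mu^j,|I_j|)$. Its distance $d_j$ from $\varphi$ at time $t_j$ satisfies $d_{j+1}\le e^{Cg_j}d_j+C\eta g_j$. So it remains in $K$, ends within $O(\eta)$ of $\partial G$, and costs at most $\int L\,dt+O(\eta)$. Hence $S_T^-\le\bar S_T$. ∎

### A.6. Proof of Proposition 5.1

Throughout, $r\le2$, so $m>0$ on $\bar G$. The parameters give $\gamma-\rho m(\gamma)=\sigma^2(\gamma-\bar\gamma)$.

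*A lower bound for continuous paths.* The update is $\Psi=-(\gamma-\rho m)y_n^2+\sigma my_nW_{n+1}$. Therefore

$$E[e^{V'(\gamma)\Psi}\mid y_n]=1,$$

and $H(\gamma,V'(\gamma))=0$. It follows that $L(\gamma,v)\ge V'(\gamma)v$. By (A.5), also $h(\mu)\ge V'(\gamma)\beta(\gamma,\mu)$.

Since $m$ is increasing, $V(\bar\gamma-r)\ge V(\bar\gamma+r)$. Hence $\bar S_T\ge V(\bar\gamma+r)$ for every $T$.

*Drifts that attain this bound.* For $|f|<1$, let $\mu^f$ be the shock law under which $y$ is a stationary Gaussian autoregression with coefficient $f$ and innovation variance $\sigma^2$. Then

$$\beta(\gamma,\mu^f)=\frac{(m(\gamma)f-\gamma)\sigma^2}{1-f^2},\qquad h(\mu^f)=\frac{(f-\rho)^2}{2(1-f^2)}.$$

When $mf>\gamma$, beliefs rise at a cost per unit of distance equal to

$$\frac{(f-\rho)^2}{2\sigma^2(mf-\gamma)}.$$

This equals $V'(\gamma)$ at

$$f(\gamma)=\frac{2\gamma}{m(\gamma)}-\rho.$$

The function $f(\gamma)$ is increasing. It equals $\rho$ at $\bar\gamma$ and equals $1$ at $\gamma^*=0.3705/0.145$. Note that $\gamma^*-\bar\gamma\approx0.708$.

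Use piecewise constant approximations of $f(\gamma)$ on compact subintervals of $(\bar\gamma,\gamma^*)$. Near $\bar\gamma$ and near $\gamma^*$, use a fixed $f$ slightly below one, which has bounded cost per unit of distance.

In this way any $\gamma_1\in(\bar\gamma,\gamma^*)$ can be reached at a cost arbitrarily close to $V(\gamma_1)$. A point $\gamma_1>\gamma^*$ can be reached at cost $V(\gamma_1)+o(1)$ as $\gamma_1\downarrow\gamma^*$.

*Part 1.* For $r<\gamma^*-\bar\gamma$, these drifts show that $S_\infty^+$ and $\bar S_\infty$ are at most $V(\bar\gamma+r)$.

Extend $V$ from $\bar G$ by constants on each side. The extension has Lipschitz constant at most $Cr$. A drift within $\bar G$ raises it by no more than the cost of the drift. By (A.1), a burst raises it by at most $Cr\|w\|^2$, with $C$ independent of $r\le1$. For small $r$ this is at most the cost $\|w\|^2/2$. Hence $S_\infty^-\ge V(\bar\gamma+r)$.

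*Part 2.* Fix $\gamma^\circ\in(\gamma^*,\bar\gamma+r)$. Take $\gamma_1\in(\gamma^*,\gamma^\circ)$ and a target $\gamma^+$ slightly above $\bar\gamma+r$.

Drift to $\gamma_1$, and then start a burst. Its first shock sets $x_1>0$, costs $x_1^2/(2\sigma^2)$, and leaves beliefs unchanged. Choose the later shocks so that $x_{n+1}=f(\gamma_n)x_n$. The belief increments are

$$\Delta_n=\gamma_{n+1}-\gamma_n=\sigma^2(\gamma_n-\bar\gamma)x_n^2,$$

and the shock that produces $\Delta_n$ costs exactly $V'(\gamma_n)\Delta_n$. Moreover

$$\Delta_{n+1}\ge f(\gamma_n)^2\Delta_n\ge\Delta_n.$$

For any $N\ge2$, the intermediate value theorem gives $x_1$ such that $\gamma_N=\gamma^+$. Since the increments increase, $x_1\to0$ as $N\to\infty$.

The increments that start at or above $\gamma^\circ$ grow by a factor of at least $f(\gamma^\circ)^2>1$. Counting also the increment that crosses $\gamma^\circ$,

$$\gamma^+-\gamma^\circ\le\Delta_{N-1}\Big(1+\frac1{1-f(\gamma^\circ)^{-2}}\Big).$$

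So $\Delta_{N-1}\ge d_0$ for some $d_0>0$ that is independent of $N$, $\gamma_1$, and $\gamma^+$.

Finally,

$$V''(\gamma)=\frac{2\,[m(\bar\gamma)-b(\gamma-\bar\gamma)]}{m(\gamma)^3}.$$

Since $m(\bar\gamma)/b>2.28$, this is at least some $v_0>0$ on $[\bar\gamma,\bar\gamma+2.1]$. The burst therefore costs

$$\frac{x_1^2}{2\sigma^2}+\sum_{n=1}^{N-1}V'(\gamma_n)\Delta_n\le\frac{x_1^2}{2\sigma^2}+V(\gamma^+)-V(\gamma_1)-\frac{v_0d_0^2}2.$$

Let $N\to\infty$, $\gamma_1\downarrow\gamma^*$, and $\gamma^+\downarrow\bar\gamma+r$. Some plan then ends outside $\bar G$ and costs strictly less than $V(\bar\gamma+r)$. Its duration is finite, so the claim holds for all large $T$. ∎
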